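# Rationality Without Rewards: Decoding the Temperature of a Competitive Game from Few Plays

Claude

*Autonomous unpublished manuscript*

## Abstract

Blind inverse game theory reads the temperature $\tau$ of a Quantal Response Equilibrium (QRE) off the norm of an estimated reward vector. We ask whether the reward has to be learned at all. We study $n\times n$ zero-sum games with $d$ Gaussian features and a unit-norm reward parameter. The number of plays needed to estimate $\tau$ up to $o(\tau+n^{-1/2})$ has the threshold
$$(1+n\tau^2)\sqrt{\min(d,n)}.$$
This holds for every $d$, including dimensions in which the reward is unidentifiable. By comparison, any nontrivial reward estimate needs order $(1+n\tau^2)d$ plays. At the threshold, as $d\to\infty$, we determine the likelihood with exact constants. Two numbers are asymptotically sufficient: the length of one feature sum and the count of repeated actions. The proofs rest on an equation of state for the QRE of a Gaussian game, which we show to be strictly monotone from Nash play to uniform play.

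## 1 Introduction

An observer of a competitive game may want to know what the players value, or how precisely they pursue it. In the logit QRE of McKelvey and Palfrey (1995), these are a reward parameter $\theta$ and a temperature $\tau$. Behavior depends only on $\theta/\tau$.

Virk, Amaglobeli and Syed (2025) separate the two by fixing the norm of $\theta$. Their Normalized Least Squares (NLS) estimator solves a linear system for $\theta/\tau$ and returns the reciprocal of its norm as the temperature.

### 1.1 The Challenge: One Number Hidden Behind Many

NLS obtains a scalar by first estimating a $d$-dimensional vector. With $n$ actions per player, it is defined only if $d\le 2n-2$ and every action occurs in the sample. This suggests a question:

> How many plays does it take to learn how rational the players are, if we need not learn what they want?

We answer it for the Gaussian feature model used in the experiments of Virk et al. The main difficulty is that each player responds to an opponent whose strategy cannot be estimated from so few plays. The likelihood therefore depends on $\theta$ through the solution of a large random saddle-point problem.

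### 1.2 Contributions

**First**, we compute two observables of the QRE at all temperatures and prove that each determines the temperature (Theorem 4.2).

**Second**, we give an estimator that never solves a game, and prove that its sample complexity has the optimal order for every $d$ (Theorem 4.3).

**Third**, we show that it succeeds at sample sizes where every reward estimate is asymptotically orthogonal to the truth (Proposition 4.4).

**Finally**, we identify the statistical experiment at the threshold as one Gaussian and one independent Poisson observation (Theorem 5.1). This gives the optimal error for testing any two temperatures.

## 2 Related Work

**Inverse game theory.** Liao et al. (2026) recover rewards in entropy-regularized zero-sum games at a known temperature. The closest work to ours is Virk et al. (2025), who prove an $N^{-1/2}$ rate for $(\theta,\tau)$ in a fixed game under a rank condition. Their features are general. We use random features to obtain optimal dependence on the dimensions and to remove the rank condition.

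**Random zero-sum games.** Berg and Engel (1998) predicted the Nash weights of a Gaussian game by the replica method. Cosson and Massoulié (2026) bounded its value using Gordon's inequality. Zhou (2026) obtained the limiting Nash weight distribution, including $n\sum_a\mu_a^2\to\pi$. That result is the zero-temperature endpoint of our equation of state, and our use of Gordon's inequality follows these two papers.

At positive temperature, scalar equations of the form (B.1) appear in the non-rigorous analysis of learning dynamics by Galla and Farmer (2013). Ichikawa (2026) gives replica predictions for a related thermal model. We prove the limit with relative error uniform in the temperature, and we prove the monotonicity that inference requires.

**Signal strength and collisions.** In regression, the strength of a signal can be estimated from about $\sqrt d$ samples by quadratic statistics (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018). Uniformity on $n$ points can be tested from about $\sqrt n$ samples by counting coincidences (Goldreich and Ron, 2000; Paninski, 2008). Our two statistics are borrowed from these literatures. Their analyses do not cover an equilibrium, where the link from features to choices depends on the whole payoff matrix.

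**Likelihood expansions.** Identifying a likelihood ratio by matching its second moment is the principle behind small subgraph conditioning (Janson, 1995). We compute the required moment from the permutation symmetry of the game.

## 3 Preliminaries: Entropy-Regularized Zero-Sum Games

For $Q\in\mathbb R^{n\times n}$ and $\tau>0$, the QRE $(\mu,\nu)$ is the unique saddle point of
$$\max_\mu\min_\nu\ \mu^\top Q\nu+\tau\mathcal H(\mu)-\tau\mathcal H(\nu),$$
where $\mathcal H$ is Shannon entropy. We also allow $\tau=0$. The Nash equilibrium of a Gaussian game is almost surely unique (Cosson and Massoulié, 2026, Proposition 2.1).

Write $|\cdot|$ for the Euclidean norm. On $\mathbb R^n$, put $\langle u,v\rangle=u\cdot v/n$ and $\|u\|^2=\langle u,u\rangle$. We use the scaled variables
$$t=\tau\sqrt n,\qquad M=Q/\sqrt n,\qquad x=n\mu=\mathbf 1+\xi,\qquad y=n\nu=\mathbf 1+\eta .$$
The vectors $r=M\mathbf 1$ and $\tilde r=-M^\top\mathbf 1$ are the players' scaled payoffs against a uniform opponent.

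## 4 Decoding the Temperature in Matrix Games

### 4.1 Problem Formulation

**Assumption 4.1 (Gaussian Features and Normalization).** The features $\phi(a,b)$ are independent $\mathcal N(0,I_d)$ vectors, and $Q(a,b)=\phi(a,b)\cdot\theta$. The unknown $\theta$ has $|\theta|=1$ and does not depend on the features.

This assumption is in force throughout. We observe the features and $N\ge2$ independent plays $(a_k,b_k)\sim\mu\otimes\nu$. Their joint law is $P_{\theta,t}$. Limits are taken as $n\to\infty$, and $d,N,t$ may depend on $n$.

### 4.2 The Equation of State

Let $\omega$ be the Wright function, defined by $\omega(z)+\log\omega(z)=z$, and let $G$ be standard normal. For $\sigma>0$, set $U=\omega(\sigma G+c)$, where $c=c(\sigma)$ solves
$$\mathbb EU^2=\sigma\,\mathbb E[UG].\tag{4.1}$$
Define
$$X=\frac U{\mathbb EU},\qquad q=\mathbb EX^2,\qquad s=q-1,\qquad \chi=\frac{\mathbb E[XG]}{\sqrt q},\qquad t=\frac{\sqrt q}\sigma .$$

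**Theorem 4.2 (Equation of State).**

(a) Equation (4.1) has a unique solution, and $\sigma\mapsto t$ is a decreasing bijection of $(0,\infty)$. Set $\chi(0)=2^{-1/2}$ and $s(0)=\pi-1$. Then $\chi(t)$ and $s(t)$ are continuous and strictly decreasing on $[0,\infty)$, and $\chi(t)^2\sim s(t)\sim t^{-2}$ as $t\to\infty$.

(b) For every sequence $t=t_n\ge0$, in probability,
$$\frac{\|\xi\|^2}{s(t)}\to1,\qquad \frac{\langle\xi,r\rangle}{\chi(t)}\to1 .$$
The same holds for $(\eta,\tilde r)$.

In particular, $\chi^2\asymp s\asymp(1+t^2)^{-1}$.

*Proof Sketch (Appendix B).* Monotonicity of $s$ reduces to a covariance inequality for strongly log-concave laws. Part (b) uses Gaussian comparison for bounded $t$ and a leave-one-out argument for $t\to\infty$.

### 4.3 Estimation via Two Statistics

Let $N_a$ and $N'_b$ count the plays of row $a$ and column $b$. Define
$$S=\frac1{\sqrt n}\sum_{a,b}(N_a-N_b')\,\phi(a,b),\qquad D=\sum_a\Big(N_a-\frac Nn\Big)^2+\sum_b\Big(N_b'-\frac Nn\Big)^2,$$
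$$K=\sum_{k<l}\big(1\{a_k=a_l\}+1\{b_k=b_l\}\big),\qquad \lambda=\frac{N(N-1)}n .$$
The estimator $\hat t=\hat\tau\sqrt n$ solves
$$\chi(\hat t)^2=\frac{|S|^2-dD}{4N^2}\quad\text{if }d\le n,\qquad\qquad s(\hat t)=\frac K\lambda-1\quad\text{if }d>n.\tag{4.2}$$
Set $\hat t=0$ if the right side exceeds the range of the function, and $\hat t=\infty$ if it is nonpositive. For $d>n$ the estimator does not use the features.

### 4.4 Theoretical Guarantees

**Theorem 4.3 (Sample Complexity of the Temperature).** Let $T=T_n\ge1$ and $d=d_n\ge1$ be arbitrary, and put $N_*=T^2\sqrt{\min(d,n)}$.

(a) If $N/N_*\to\infty$, then for every $\varepsilon>0$ the estimator (4.2) satisfies
$$\sup_{\theta,\ 0\le t\le T}P_{\theta,t}\big(|\hat t-t|>\varepsilon(1+t)\big)\to0 .$$

(b) If $N=O(N_*)$, then every estimator satisfies
$$\liminf_n\ \sup_{\theta,\ 0\le t\le T}P_{\theta,t}\big(|\hat t-t|>(1+t)/10\big)>0 .$$

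*Proof Sketch (Appendices C.2 and D.4).* The right sides of (4.2) estimate $\chi^2$ and $s$ with vanishing relative error. For the lower bound, the temperatures $T/2$ and $T$ cannot be reliably distinguished.

**Proposition 4.4 (The Reward Stays Hidden).** Let $\theta$ be uniform on the sphere, $d\to\infty$, and $N=o((1+t^2)d)$. Then $\mathbb E(\hat\theta\cdot\theta)^2\to0$ for every unit-vector estimator $\hat\theta$, even if $t$ is known.

*Proof Sketch (Appendix C.3).* Each play carries $O(s)$ nats of information about $\theta$.

For example, take $d=n$ and bounded $t$. The temperature can be learned once $N\gg\sqrt n$, when almost no actions have been seen. The reward stays hidden for all $N=o(n)$.

**Remark 4.5 (The Rank Condition).** If $d>2n-2$, the linear system of Virk et al. has a kernel. For any $0<\tau'<\tau$, adding a suitable kernel vector to $(\tau'/\tau)\theta$ gives a unit parameter with the same QRE at temperature $\tau'$. Their identified set thus contains every smaller temperature. There is no conflict with Theorem 4.3, because those alternatives are chosen after seeing the features, which Assumption 4.1 excludes.

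## 5 Extension to the Critical Window

Let $P_t$ be the average of $P_{\theta,t}$ over uniform $\theta$. Let $P_\infty$ be the law under which play is uniform and independent of the features. Put
$$Z=\frac{|S|^2/D-d}{\sqrt{2d}},\qquad m_t=N\chi(t)^2\sqrt{2/d},$$
with $Z=0$ if $D=0$.

**Theorem 5.1 (Two Sufficient Statistics).** Suppose $d\to\infty$ and $N=O\big((1+t^2)\sqrt{\min(d,n)}\big)$. Then $P_t$ and $P_\infty$ are mutually contiguous, and under either law
$$\log\frac{dP_t}{dP_\infty}=m_tZ-\frac{m_t^2}2+K\log q(t)-\lambda s(t)+o_P(1).\tag{5.1}$$
Let $\Gamma_t=\mathcal N(m_t,1)\otimes\mathrm{Poisson}(\lambda q(t))$, with $m_\infty=0$ and $q(\infty)=1$. If $t'$ also satisfies the hypothesis, or $t'=\infty$, then
$$\mathrm{TV}(P_t,P_{t'})-\mathrm{TV}(\Gamma_t,\Gamma_{t'})\to0 .$$

*Proof Sketch (Appendix D).* The second moment of the likelihood ratio is governed by the overlap between the equilibria of two weakly correlated games. After truncation, the pair $(Z,K)$ accounts for all of this moment.

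For instance, telling perfectly rational players from uniformly random ones is asymptotically the same problem as telling
$$\mathcal N\big(N/\sqrt{2d},1\big)\otimes\mathrm{Poisson}(\pi\lambda)\quad\text{from}\quad \mathcal N(0,1)\otimes\mathrm{Poisson}(\lambda).$$

## 6 Conclusion

With Gaussian features and a known reward scale, rationality can be measured well before anything is known about the direction of the reward. At the smallest sample sizes where this is possible, two elementary statistics contain all the information. The results are asymptotic and concern square games. We do not treat non-Gaussian features or optimal error rates above the threshold.

## References

- Arratia, Goldstein, Gordon (1989). Two moments suffice for Poisson approximations. *Ann. Probab.*
- Berg, Engel (1998). Matrix games, mixed strategies, and statistical mechanics. *Phys. Rev. Lett.*
- Bolthausen (1984). An estimate of the remainder in a combinatorial central limit theorem. *Z. Wahrsch. Verw. Gebiete.*
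- Cosson, Massoulié (2026). The value of random zero-sum games. arXiv:2601.07759.
- de Jong (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields.*
- Dicker (2014). Variance estimation in high-dimensional linear models. *Biometrika.*
- Galla, Farmer (2013). Complex dynamics in learning complicated games. *PNAS.*
- Goldreich, Ron (2000). On testing expansion in bounded-degree graphs. *ECCC.*
- Ichikawa (2026). Thermal min-max games. arXiv:2602.14858.
- Janson (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.*
- Joag-Dev, Proschan (1983). Negative association of random variables with applications. *Ann. Statist.*
- Kong, Valiant (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.
- Liao, Zhu, Fang, Yang, Tarokh (2026). Decoding rewards in competitive games. arXiv:2601.12707.
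- McKelvey, Palfrey (1995). Quantal response equilibria for normal form games. *Games Econ. Behav.*
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory.*
- Thrampoulidis, Oymak, Hassibi (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT.*
- Verzelen, Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli.*
- Virk, Amaglobeli, Syed (2025). Blind inverse game theory. arXiv:2511.05640.
- Zhou (2026). Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719.

## Appendix A: Notation and Background

We write $\operatorname{av}$ for the average of coordinates, $\Pi$ for the projection orthogonal to $\mathbf 1$, and "whp" for "with probability tending to one". Functions act on vectors coordinatewise. Auxiliary symbols are local to each proof. Recall that $\|M\|_{op}\le3$ whp.

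By passing to subsequences, **we always assume that $t_n$ is bounded or tends to infinity.** We use five external results.

**A.1 (Gordon's inequality; Thrampoulidis et al., 2015).** Let the matrix $W$ and vectors $g,g'$ be independent standard Gaussian. For compact index sets and continuous $\psi$,
$$\mathbb P\Big(\max_z\min_w\, z^\top Ww+\psi(z,w)>c\Big)\le2\,\mathbb P\Big(\max_z\min_w\, |w|\,g\cdot z-|z|\,g'\cdot w+\psi(z,w)\ge c\Big).$$

**A.2 (Joag-Dev and Proschan, 1983).** Let $\pi$ be a uniform permutation. If the functions $f_i\ge0$ are all increasing or all decreasing, then $\mathbb E\prod_if_i(b_{\pi(i)})\le\prod_i\mathbb Ef_i(b_{\pi(i)})$.

**A.3 (Bolthausen, 1984).** Suppose $(c_{ij})$ has zero row and column sums and $\sum c_{ij}^2=n-1$. Then $\sum_ic_{i\pi(i)}$ is within Kolmogorov distance $C\sum|c_{ij}|^3/n$ of $\mathcal N(0,1)$.

**A.4 (Arratia et al., 1989, applied to pairs).** The number of coinciding pairs among $N$ draws from $\mu$ is within total variation $CN^3\sum_a\mu_a^3$ of the Poisson law with the same mean.

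**A.5 (de Jong, 1987).** A degenerate U-statistic $\sum_{k<l}H_{kl}$ with variance $v$ is asymptotically normal if $N^2\mathbb EH_{12}^4$, $N^3\mathbb EH_{12}^2H_{13}^2$ and $N^4\mathbb EH_{12}H_{23}H_{34}H_{41}$ are all $o(v^2)$.

## Appendix B: Proof of Theorem 4.2

### B.1 A Covariance Inequality

**Lemma B.1.** Let $Y$ have density proportional to $e^{-y^2/2-J(y)}$, where $J$ is smooth and convex with bounded derivative. Let $F=\int(Y-a)_+\,\varpi(da)$ be finite, where $\varpi$ is a probability measure, and let $\tilde F=Y-F$. Then
$$\operatorname{Var}F\,\operatorname{Var}\tilde F-\operatorname{Cov}(F,\tilde F)^2<\operatorname{Cov}(F,\tilde F).$$

*Proof.* The left side equals $\operatorname{Var}Y\operatorname{Var}F-\operatorname{Cov}(Y,F)^2$, which is convex in $F$. The right side equals $\operatorname{Cov}(Y,F)-\operatorname{Var}F$, which is concave. By Jensen's inequality it suffices to treat $F=(Y-a)_+$.

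Put $p=\mathbb P(Y>a)$, and let $e_+$ and $e_-$ be the conditional means of $|Y-a|$ above and below $a$. Then $k:=\operatorname{Cov}(F,\tilde F)=p(1-p)e_+e_-$.

*Case 1: $e_+e_->1/2$.* Integration by parts gives $p=\operatorname{Cov}(Y+J'(Y),F)\ge\operatorname{Cov}(Y,F)$, since $J'$ and $F$ are both nondecreasing. Thus $\operatorname{Var}F\le p-k$, and likewise $\operatorname{Var}\tilde F\le1-p-k$. The left side is at most $p(1-p)-k<k$.

*Case 2: $e_+e_-\le1/2$.* Each conditional law of $|Y-a|$ is strictly log-concave, so its mean residual life is strictly decreasing. Its second moment is therefore less than $2e_\pm^2$. This gives
$$\operatorname{Var}F<p(2-p)e_+^2,\qquad \operatorname{Var}\tilde F<(1-p)(1+p)e_-^2 .$$
The left side is less than $k\,e_+e_-[(2-p)(1+p)-p(1-p)]=2k\,e_+e_-\le k$. ∎

### B.2 Proof of Part (a)

**Existence.** Put $z=\sigma G+c$ and $\ell=\log U$, so that $z=U+\ell$ and $\omega'(z)=U/(1+U)$. Let $\bar{\mathbb E}$ denote expectation reweighted by $\omega'(z)/\mathbb E\omega'(z)$. Since $\mathbb E[UG]=\sigma\mathbb E\omega'$, equation (4.1) reads
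$$\bar{\mathbb E}[U(1+U)]=\sigma^2 .$$
Under $\bar{\mathbb E}$, the laws of $z$ form an exponential family in $c$. The left side therefore has positive derivative in $c$, and it ranges from $0$ to $\infty$. So $c(\sigma)$ is unique and smooth.

Equation (4.1) is also equivalent to $\mathbb E[U(\ell-c)]=0$. It gives $\chi=\sqrt{\mathbb EU^2}/\sigma=t\,\mathbb EU$. With $h_t=\mathbb E[X\log X]$, the identity $U+\ell=z$ becomes
$$t\log X+\chi X=\sqrt q\,G+t\,h_t .\tag{B.1}$$

**Monotonicity.** Under $\bar{\mathbb E}$, let $p$ be the mean of $U$, let $V$ and $W$ be the variances of $U$ and $\ell$, and let $k>0$ be their covariance. Put $\kappa=k/(1+p)$. The two forms of (4.1) say
$$\sigma^2=V+p(1+p),\qquad \bar{\mathbb E}\ell-c=-\kappa .$$
Write a dot for $\sigma\,d/d\sigma$. Then $\dot z=z-\bar{\mathbb E}z+\beta$, where $\beta=p-\kappa+\dot c$. Consequently
$$\big(\mathbb EF(U)\big)^{\boldsymbol\cdot}=\mathbb E\omega'\cdot\bar{\mathbb E}\big[F'(U)(z-\bar{\mathbb E}z+\beta)\big].$$
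Differentiating $\mathbb E[U(\ell-c)]=0$ gives $k+W+\beta(1-\kappa)=(1+p)\dot c$. Hence
$$\beta=\frac{W+p(1+p)}{p+\kappa}.$$
Also $(\log\mathbb EU)^{\boldsymbol\cdot}=\beta/(1+p)$ and $(\log\mathbb EU^2)^{\boldsymbol\cdot}=2(V+k+\beta p)/\sigma^2$. Substitution yields
$$(p+\kappa)(\log\chi)^{\boldsymbol\cdot}=\frac{\kappa k+pW}{\sigma^2}>0,\qquad (p+\kappa)(\log t)^{\boldsymbol\cdot}=-p-\frac{VW-k^2}{(1+p)\sigma^2}<0,$$
$$(p+\kappa)(\log\sqrt q)^{\boldsymbol\cdot}=\frac{k\sigma^2-(VW-k^2)}{(1+p)\sigma^2}.$$

The last expression is positive by Lemma B.1, applied under $\bar{\mathbb E}$ with $Y=G$ and $F=U/\sigma$. The lemma applies because $(\log\omega')'=(1+\omega)^{-2}$ is bounded and decreasing, $\omega'$ increases from $0$ to $1$, and $\omega(-\infty)=0$.

**Endpoints.** The sign of $\mathbb EU^2-\sigma\mathbb E[UG]$ is the sign of $c-c(\sigma)$.

As $\sigma\to\infty$ with $c=b\sigma$, this difference divided by $\sigma^2$ tends to $b\,\mathbb E(G+b)_+$. Hence $c(\sigma)/\sigma\to0$ and $X\to\sqrt{2\pi}\,G_+$ in $L^2$. Therefore $(t,q,\chi)\to(0,\pi,2^{-1/2})$.

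As $\sigma\to0$ with $e^c=b\sigma^2$, we have $\mathbb EU^2/(\sigma^2\mathbb E\omega')\to b$. Hence $e^{c(\sigma)}\sim\sigma^2$. Since $d\log X/dG=\sigma/(1+U)$, dominated convergence gives $(X-1)/\sigma\to G$ in $L^2$. Therefore $s\sim\chi^2\sim\sigma^2\sim t^{-2}$. ∎

### B.3 Proof of Part (b)

We prove a stronger statement, which Appendix D needs. Put $u=\xi/\sqrt s$, $v=\eta/\sqrt s$ and $\alpha=\chi/\sqrt s=O(1)$.

**Lemma B.2.**

(i) In probability, $\|u\|\to1$ and $\langle u,r\rangle-\alpha\to0$. Whp, $\|u\|_\infty\le(n\log n)^{1/4}$ and $\operatorname{av}|u|^3\le n^{1/10}$.

(ii) Let $Q'=\sqrt{1-\varepsilon^2}\,Q''+\varepsilon W$, where $Q''$ and $W$ are independent standard Gaussian matrices. For small fixed $\varepsilon$, whp $\|u(Q')-u(Q'')\|^2\le C\sqrt\varepsilon$.

By symmetry, the same holds for $v$.

#### Proof for bounded $t$

Write $X=f(G)$, with $f(g)=\sqrt{2\pi}g_+$ at $t=0$. Then $f(0)\le2$ and $0\le f'\le\sqrt q/\chi$. All moments of $X$ are thus uniformly bounded. Also $s$ and $\chi$ are bounded away from zero.

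Let $\mathcal S=\{z\ge0:\operatorname{av}z=1\}$ and $H(z)=\operatorname{av}(z\log z)$. The pair $(x,y)$ is the saddle point on $\mathcal S^2$ of
$$L(z,w)=\langle z,Mw\rangle-tH(z)+tH(w).$$
Define the concave function $\Phi(z)=\min\{L(z,w):w\in\mathcal S,\ \|w\|\le2\}$.

**Comparison.** We have $Mw=r+M\Pi(w-\mathbf 1)$, and $M\Pi$ is independent of $r$. Apply A.1 conditionally on $r$. Put
$$\mathbf g=\frac{r+\sqrt s\,g}{\sqrt q},\qquad x^\circ=f(\mathbf g),\qquad y^\circ=\frac{f(g')}{\operatorname{av}f(g')} .$$
The vector $\mathbf g$ is standard Gaussian. Whp $\|y^\circ\|\le2$, because $q\le\pi$. The auxiliary minimum in A.1 is then at most
$$\Psi(z)=\big\langle z,\ r+\|y^\circ-\mathbf 1\|\,g\big\rangle-\|z\|\,\langle g',y^\circ-\mathbf 1\rangle-tH(z)+tH(y^\circ).$$
Up to errors $O_P(n^{-1/2})$,
$$\|y^\circ-\mathbf 1\|=\sqrt s,\quad \langle g',y^\circ-\mathbf 1\rangle=\chi\sqrt q,\quad H(y^\circ)=h_t,\quad \|x^\circ\|=\sqrt q,\quad \operatorname{av}x^\circ=1,\quad \langle x^\circ-\mathbf 1,r\rangle=\chi .$$

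By (B.1) and the inequality $z\log(x^\circ/z)\le x^\circ-z$,
$$\sqrt q\,\langle\mathbf g,z\rangle-tH(z)\le\chi\langle x^\circ,z\rangle-th_t+t(\operatorname{av}x^\circ-1).$$
This also holds at $t=0$, where $\sqrt q\,G\le\chi X$. Let $\vartheta=\big\|z/\|z\|-x^\circ/\|x^\circ\|\big\|$. Since $\|z\|\ge1$, uniformly on $\mathcal S$,
$$\Psi(z)\le-\|z\|\Big(\tfrac12\chi\|x^\circ\|\,\vartheta^2-O_P(n^{-1/2})\Big).$$
When $\vartheta$ is below a small constant, the identity $1/\|z\|=\operatorname{av}(z/\|z\|)$ gives $\|z\|\le2$ and $\|z-x^\circ\|\le C\vartheta+O_P(n^{-1/2})$. So there is a constant $c_0>0$ such that whp, for all $z\in\mathcal S$,
$$\Psi(z)\le O_P(n^{-1/2})-c_0\min(1,\|z-x^\circ\|^2).$$

This has two consequences.

1. The value of $L$ is at most $\max\Phi\le O_P(n^{-1/2})$. Its law is symmetric, by $Q\mapsto-Q^\top$. Since $\Phi(x)$ is at least the value, $\Phi(x)\ge-O_P(n^{-1/2})$.
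2. Let $n^{-1/4}\ll\gamma\le1$. Let $\mathcal C\subset\mathcal S$ be compact, determined by $r$, and whp at distance at least $\gamma$ from $x^\circ$. Then whp $\max_{\mathcal C}\Phi\le-c_0\gamma^2/2$.

**Part (i).** Take $\gamma=n^{-1/4}(\log n)^{1/5}$. Whp, every $z\in\mathcal S$ within $\gamma$ of $x^\circ$ satisfies
$$\big|\|z\|-\sqrt q\big|<2\gamma,\quad |\langle z-\mathbf 1,r\rangle-\chi|<3\gamma,\quad \|z\|_\infty<2\sqrt n\,\gamma,\quad \operatorname{av}z^3<\log n .$$
For the last bound, use $\operatorname{av}|z-x^\circ|^3\le(\sqrt n\gamma)^3/n\to0$. Let $\mathcal C$ be the set where one of the four bounds fails. The two consequences show that $x\notin\mathcal C$ whp, which proves (i).

**Part (ii).** Whp $\|M'-M''\|_{op}\le6\varepsilon$, so $\Phi'(x'')\ge-24\varepsilon-o_P(1)$. By concavity, the midpoint $z=(x'+x'')/2$ has $\Phi'(z)\ge-12\varepsilon-o_P(1)$. Consequence 2 with $\gamma^2=30\varepsilon/c_0$ gives $\|z\|\ge\sqrt q-2\gamma$ whp. Finally,
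$$\|x'-x''\|^2=2\|x'\|^2+2\|x''\|^2-4\|z\|^2\le16\sqrt q\,\gamma+o_P(1).\qquad∎$$

#### Proof for $t\to\infty$

It suffices to show that $\|t\xi-\Pi r\|\to0$ in probability and that $t\|\xi\|_\infty\le n^{o(1)}$ whp. Work on the event $\|M\|_{op}\le3$, with $t\ge30$.

**A constrained game.** For now, let $(x,y)$ be the saddle point of $L$ under the extra constraints $\|x\|,\|y\|\le2$. Put $h=My$. The optimality conditions read
$$t\log x_a+\kappa x_a=h_a-\text{const},\qquad\kappa\ge0 .$$
Thus $x_a=F(h_a)$, where $F$ is increasing and $\log F$ is $1/t$-Lipschitz. Since $\|h\|\le6$ and $\operatorname{av}x=1$, some index has $|h_a|\le12$ and $x_a\le2$. Hence $F_0:=F(0)\le2e^{12/t}\le3$.

**Leaving out a row.** Let $(x',y')$ solve the constrained game with row $M_a$ replaced by zero. The previous step gives $x_a'\le3$. The variable $\gamma_a=M_a\cdot y'$ is conditionally Gaussian with variance at most $4$. So $w_a=6e^{|\gamma_a|}$ has bounded moments, and $\max_aw_a\le n^{o(1)}$ whp.

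Adding the variational inequalities of the two games gives
$$t(x-x')\cdot\log\frac x{x'}+t(y-y')\cdot\log\frac y{y'}\le x_a\gamma_a-x_a'h_a .\tag{B.2}$$
Every summand on the left is nonnegative. With $R=x_a/x_a'$, it follows that $t(R-1)\log R+h_a\le R\gamma_a$. If $h_a\ge0$, this forces $R\le2e^{|\gamma_a|}$. If $h_a<0$, then $x_a\le F_0$. In both cases
$$x_a\le w_a,\qquad h_a\le w_a^2,\qquad |x_a-F_0|\le w_a\min(1,|h_a|/t).\tag{B.3}$$
Therefore $\|x-F_0\mathbf 1\|^2\le\|w^2\|\,\|h\|/t\to0$. So $F_0\to1$ and $\|\xi\|\to0$, and likewise $\|\eta\|\to0$. The extra constraints are inactive whp. Thus $(x,y)$ is the QRE and $x=F_0e^{h/t}$.

**Linearization.** We have $\|h-r\|\le3\|\eta\|\to0$. The vector $e=t(x-F_0\mathbf 1)-F_0h$ satisfies $|e_a|\le|h_a||x_a-F_0|$. This is at most $w_a^5/t$ when $h_a\ge0$. Otherwise it is at most $3\psi(h_a)$, where $\psi(h)=|h|\min(1,|h|/t)$.

Since $\psi$ is $2$-Lipschitz, $\|\psi(h)\|\le\|r^2\|/t+2\|h-r\|\to0$. So $\|e\|\to0$, and applying $\Pi$ gives $\|t\xi-\Pi r\|\to0$.

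**The maximum.** Whp, all $|\gamma_a|$, $w_a$ and $y_b$ are at most some $B$ with $3\le B\le n^{o(1)}$. Let $\Delta=|y-y'|$. Then $|h_a|\le B+3\Delta$, and (B.2) gives
$$\frac{t\Delta^2}{B+\Delta}\le2B^2+9\Delta .$$
Hence $\Delta\le B^2$. By (B.3), $t\|\xi\|_\infty\le2\max_aw_a|h_a|\le n^{o(1)}$. ∎

## Appendix C: Proofs for the Estimator

Choose $\epsilon_n\to0$ slowly. Let $\mathcal G$ be the event on which
$$\|M\|_{op}\le3,\qquad \|r\|_\infty\le\log n,\qquad \big|\|\Pi r\|-1\big|+\big|\|u\|-1\big|+|\langle u,r\rangle-\alpha|\le\epsilon_n,$$
$$\|u\|_\infty\le(n\log n)^{1/4},\qquad \operatorname{av}|u|^3\le n^{1/10},$$
and the same bounds hold for $(v,\tilde r)$. It holds whp and is invariant under row and column permutations.

**From now on, set $u=v=0$ outside $\mathcal G$.** Then $\|u\|^2,\|v\|^2\le2$ always, for large $n$. In the *truncated model*, the players use $(\mathbf 1+\sqrt s\,u)/n$ and $(\mathbf 1+\sqrt s\,v)/n$. It is within total variation $o(1)$ of the true model.

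Put $\Lambda=Ns$ and $\delta=\min(d,n)^{-1/2}$. The sample size hypothesis of Theorem 5.1 is $\Lambda\delta=O(1)$.

### C.1 The Two Statistics

**Collisions.** Condition on $Q\in\mathcal G$, where $\|x\|_\infty,\|y\|_\infty=o(\sqrt n)$. Consider the Hoeffding decomposition of the row player's collision count. Its linear part has variance at most
$$N^3\sum_a\mu_a(\mu_a-1/n)^2\le2N^3s\|x\|_\infty/n^2=o(\lambda\Lambda/\sqrt n).$$
Its degenerate kernel is $H(a,a')=1\{a=a'\}-\mu_a-\mu_{a'}+p$, where $p=|\mu|^2$, and $\mathbb EH^2\sim p$. Adding the two players gives
$$\mathbb E[K\mid Q]=\lambda+\lambda s(1+o(1)),\qquad \operatorname{Var}(K\mid Q)=\lambda\big(q+o(1)+o(\Lambda/\sqrt n)\big).\tag{C.1}$$
Direct expansion gives $D=2(K-\lambda)+2N(1-1/n)$. Hence $D=O_P(N+N^2s/n)$.

**The feature sum.** The components of the features orthogonal to $\theta$ are independent of $Q$ and the plays. Since $\sum_{a,b}(N_a-N_b')^2=nD$,
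$$|S|^2=(S\cdot\theta)^2+D\,\Xi,\tag{C.2}$$
where $\Xi$ is chi-square with $d-1$ degrees of freedom, independent of $Q$ and the plays. Moreover $S\cdot\theta=\sum_k[(\Pi r)_{a_k}+(\Pi\tilde r)_{b_k}]$. Its conditional variance is at most $N(\langle x,r^2\rangle+\langle y,\tilde r^2\rangle)=O_P(N)$. By Theorem 4.2,
$$S\cdot\theta=2N\chi(1+o_P(1))+O_P(\sqrt N).\tag{C.3}$$

**Lemma C.1.** Under the hypotheses of Theorem 5.1, $Z-m_t\Rightarrow\mathcal N(0,1)$, asymptotically independently of $K$. In addition:

- If $\lambda$ is bounded, the law of $K$ is within total variation $o(1)$ of $\mathrm{Poisson}(\lambda q)$.
- If $\lambda\to\infty$, then $(K-\lambda)/\sqrt\lambda-s\sqrt\lambda\Rightarrow\mathcal N(0,1)$.

The same holds under $P_\infty$ with $m_t=s=0$.

*Proof.* Here (C.1) gives $D/(2N)\to1$. By (C.2) and (C.3), $Z=m_t+(\Xi-d)/\sqrt{2d}+o_P(1)$, which proves the first claim.

If $\lambda$ is bounded, then $N^3\sum\mu_a^3=O(N^3\|x\|_\infty/n^2)\to0$, and A.4 applies to each player.

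If $\lambda\to\infty$, then $s\to0$ and the linear part of $K$ is negligible. The three quantities in A.5 are
$$O(N^2p),\qquad O\big(N^3p\max_a\mu_a\big),\qquad O\big(N^4p\max_a\mu_a^2\big).$$
The last bound holds because $H$ has operator norm at most $\max_a\mu_a$ on $L^2(\mu)$. All three are $o(\lambda^2)$. The two players' counts are independent given $Q$, so the claim follows. ∎

### C.2 Proof of Theorem 4.3(a)

Take any sequence $(\theta_n,t_n)$ with $t_n\le T$. Then $\Lambda\delta\to\infty$. If $d\le n$, then (C.2) and (C.3) give
$$\frac{|S|^2-dD}{4N^2\chi^2}=1+o_P(1)+O_P\Big(\frac{\sqrt d}\Lambda+\frac{\sqrt d}n\Big)\to1 .$$
If $d>n$, then (C.1) and Chebyshev's inequality give $(K/\lambda-1)/s\to1$.

By Theorem 4.2(a), inversion gives $\hat t-t\to0$ when $t$ is bounded, and $\hat t/t\to1$ when $t\to\infty$. ∎

### C.3 Proof of Proposition 4.4

Work in the truncated model. The mutual information $I$ between $\theta$ and the data is at most the average relative entropy to $P_\infty$. Bounding relative entropy by chi-square divergence for each play gives $I\le4Ns$.

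For a fixed unit vector $e$, the even moments of $\sqrt d\,e\cdot\theta$ are at most the Gaussian ones. Hence $\mathbb E\exp(d(e\cdot\theta)^2/4)\le\sqrt2$. The Donsker–Varadhan inequality now gives
$$\mathbb E(\hat\theta\cdot\theta)^2\le\frac4d\big(4Ns+\log\sqrt2\big)\to0.\qquad∎$$

## Appendix D: Proofs for the Critical Window

Under $\mathbb E_\rho$, let $Q$ and $Q'$ be standard Gaussian matrices with entrywise correlation $\rho$. Their overlap is
$$\Omega=\langle u,u'\rangle+\langle v,v'\rangle .$$
Let $\tilde L$ be the density, with respect to $P_\infty$, of the truncated model with uniform $\theta$. Take independent uniform $\theta,\theta'$ and put $\rho=\theta\cdot\theta'$. Averaging over the plays gives
$$\mathbb E_{P_\infty}\tilde L^2=\mathbb E\,\mathbb E_\rho\big[(1+s\langle u,u'\rangle)^N(1+s\langle v,v'\rangle)^N\big]\le\mathbb E\,\mathbb E_\rho e^{\Lambda\Omega}.\tag{D.1}$$
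We use repeatedly that $u$ has coordinate sum zero, is permuted along with the rows of $Q$, and is unchanged by column permutations.

### D.1 Exponential Moments of the Overlap

**Lemma D.1.** If $0\le A=O(\sqrt n)$, then for large $n$ and all $\rho$,
$$\mathbb E_\rho e^{A\Omega}\le\exp\big(CA|\rho|+CA^2/n\big).$$

*Proof.* By Cauchy–Schwarz it suffices to treat $\langle u,u'\rangle$. For fixed $C'$ and large $n$,
$$\operatorname{av}\big[(1+u^2)\,e^{C'(1+u^2)/\sqrt n}\big]\le4.\tag{D.2}$$
Indeed, the exponent is $o(1)$ where $|u_a|\le n^{1/5}$. The other coordinates contribute at most $2n^{-1/10}e^{O(\sqrt{\log n})}$.

**Resampling rows.** The kernel $e^{A\langle u(Q),u(Q')\rangle}$ is positive definite. Its expectation therefore has a Hermite expansion $\sum_{\mathbf i}c_{\mathbf i}\rho^{|\mathbf i|}$ with all $c_{\mathbf i}\ge0$. A multi-index $\mathbf i$ involves at most $|\mathbf i|$ rows, so the sum is at most $\sum_{\mathbf i}c_{\mathbf i}|\rho|^{\#\mathrm{rows}(\mathbf i)}$.

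This last sum is the expectation under a different coupling. Each row enters a set $I$ independently with probability $|\rho|$. The matrix $Q'$ equals $Q$ on $I$ and is fresh elsewhere. Under this coupling, we may permute the coordinates of $u'$ outside $I$ by a uniform permutation $\pi$.

**Averaging over $\pi$.** Suppose $|I|\le n/2$. Let $\bar u'$ be the mean of $u'$ outside $I$, and put $b_j=u_j'-\bar u'$. Since $u$ and $u'$ sum to zero, $|\bar u'|\le2$ and $|\bar u'\sum_{a\notin I}u_a|\le4|I|$. So the permuted inner product $u\cdot u'$ is at most
$$\sum_{a\in I}\Big(\frac{u_a^2+u_a'^2}2+4\Big)+\sum_{a\notin I}u_ab_{\pi(a)} .$$
If $|I|>n/2$, the first sum alone is an upper bound.

Put $\beta=A/n$. Split the second sum by the sign of $u_a$, then apply Cauchy–Schwarz and A.2:
$$\mathbb E_\pi e^{\beta\sum u_ab_{\pi(a)}}\le\prod_{a\notin I}\big(\operatorname{av}_je^{2\beta u_ab_j}\big)^{1/2}\le\exp\Big(\beta^2\sum_au_a^2e^{\beta u_a^2}\cdot\operatorname{av}_jb_j^2e^{\beta b_j^2}\Big)\le e^{CA^2/n}.$$
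Here we used $e^z\le1+z+z^2e^{|z|}/2$ and (D.2).

**Averaging over $I$.** The set $I$ is independent of $Q$, and it is also independent of $Q'$. By Cauchy–Schwarz and (D.2), the first sum contributes a factor of at most
$$\mathbb E\prod_a\big(1+|\rho|(e^{\beta(u_a^2+4)}-1)\big)\le e^{CA|\rho|}.\qquad∎$$

### D.2 The Limit of the Overlap

We first remove the part of $u$ that is linear in the row sums. Put $w=(u-\alpha\Pi r)1_{\mathcal G}$ and $B(Q)=ww^\top/n$. Let $B_k$ be the degree-$k$ Hermite component of $B$.

**Lemma D.2.** $B_0=\mathbb E\|w\|^2\,\Pi/(n-1)$, and $\mathbb E\|B_2\|_F^2\to0$.

*Proof.* The first claim follows from symmetry. By the definition of $\mathcal G$, we have $\|w\|=O(1)$, $\|w\|_\infty=o(\sqrt n)$ and $\langle w,r\rangle=o(1)$ uniformly. The diagonal of $B$ contributes at most $\mathbb E\sum_aw_a^4/n^2\to0$. It remains to show that the degree-two component of $w_1w_2$ tends to zero in $L^2$.

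Let $h_{\mathbf i}$ be a normalized degree-two Hermite monomial that does not involve row $2$. Let $J$ consist of its rows together with row $1$, so that $|J|\le3$. Exchangeability outside $J$ and $\sum_jw_j=0$ give
$$\mathbb E[w_1w_2h_{\mathbf i}]=-\frac1{n-|J|}\sum_{j\in J}\mathbb E[w_1w_jh_{\mathbf i}].$$
By Bessel's inequality, the squares of these coefficients sum to at most $3(n-3)^{-2}\sum_j\mathbb E[w_1^2w_j^2]=O(1/n)$. The same applies to monomials that do not involve row $1$.

The remaining monomials are $Q_{1b}Q_{2b'}$. They have a common coefficient $\beta_1$ for $b\ne b'$ and a common coefficient $\beta_2$ for $b=b'$. Averaging over pairs of rows gives
$$n\beta_2=\frac{\mathbb E\big[|Q^\top w|^2-\sum_aw_a^2|Q_a|^2\big]}{n(n-1)}=O(1),$$
$$(n-1)\beta_1+\beta_2=\frac{\mathbb E\big[(w\cdot r)^2-\sum_aw_a^2r_a^2\big]}{n(n-1)}=o(1).$$
Their total weight $n(n-1)\beta_1^2+n\beta_2^2$ therefore tends to zero. ∎

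**Lemma D.3.** If $d\to\infty$, $\Lambda\delta=O(1)$ and $\rho=O(\delta)$, then
$$\mathbb E_\rho e^{\Lambda\Omega}=\exp\big(2N\chi^2\rho+\Lambda^2/n\big)+o(1).$$

*Proof.* Fix a small $\varepsilon>0$ and put $\zeta=\rho/\varepsilon\to0$. From independent standard Gaussian matrices $W,W',Q''$, construct
$$Q=\zeta W+\sqrt{1-\zeta^2}\,W',\qquad Q'=\varepsilon W+\sqrt{1-\varepsilon^2}\,Q''.$$
Then $Q$ has correlation $\rho$ with $Q'$ and is independent of $Q''$. Put $\Delta=u(Q')-u(Q'')$. Lemma B.2 gives $\limsup\mathbb E\|\Delta\|^2\le C\sqrt\varepsilon$. Whp,
$$\langle u,\Delta\rangle=\alpha\langle r,\Delta\rangle+\langle w,\Delta\rangle .$$

**The linear part.** The matrix $W-\varepsilon Q'$ is independent of $Q'$, and $W$ is independent of $Q''$. Hence $\langle r(W),\Delta\rangle=\varepsilon\alpha+o_P(1)$. It follows that
$$\alpha\langle r,\Delta\rangle=\alpha^2\rho+o_P(\delta)+\alpha\sqrt{1-\zeta^2}\,\langle r(W'),\Delta\rangle .$$
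The last inner product has second moment $\mathbb E\|\Delta\|^2/n$.

**The remainder.** Given $(W,Q'')$, the mean of $B(Q)$ is $\sum_k\zeta^kB_k(W)$. The same series at $-\zeta$ is also a conditional mean of $B$, so it is positive semidefinite. Adding it cancels the odd terms. Lemma D.2 then gives
$$\mathbb E\langle w,\Delta\rangle^2\le\frac2n\sum_{k\text{ even}}\zeta^k\,\mathbb E[\Delta^\top B_k(W)\Delta]\le\frac{C\,\mathbb E\|\Delta\|^2}n+o(\zeta^2).$$

**Conclusion.** Treat $v$ in the same way, and let $\Omega''$ be the overlap of $Q$ and $Q''$. Since $\Lambda\alpha^2=N\chi^2$,
$$\Lambda\Omega=2N\chi^2\rho+\Lambda\Omega''+R+o_P(1),\qquad\limsup\mathbb ER^2\le C\sqrt\varepsilon .$$
Permute the rows and columns of $Q''$ independently and uniformly. By A.3, whose error on $\mathcal G$ is $O(n^{-3/10})$, we get $\sqrt n\,\Omega''\Rightarrow\mathcal N(0,2)$.

Pass to a subsequence on which $2N\chi^2\rho\to b$ and $\Lambda^2/n\to\kappa^2$. The law of $\Omega$ does not depend on $\varepsilon$, so letting $\varepsilon\to0$ gives $\Lambda\Omega\Rightarrow\mathcal N(b,2\kappa^2)$. Lemma D.1 with $A=2\Lambda$ makes $e^{\Lambda\Omega}$ uniformly integrable. Its mean therefore tends to $e^{b+\kappa^2}$. ∎

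### D.3 Proof of Theorem 5.1

**The second moment.** In (D.1), $\sqrt d\,\rho$ is uniformly sub-Gaussian and tends to $\mathcal N(0,1)$. Lemma D.3 holds along every admissible sequence, so it holds uniformly for $\sqrt d\,\rho$ in bounded sets. Lemma D.1 controls the tails. Since $\Lambda^2/n=\lambda s^2+o(1)$,
$$\mathbb E_{P_\infty}\tilde L^2\le\exp(m_t^2+\lambda s^2)+o(1).\tag{D.3}$$

**Identification.** Pass to a subsequence on which $m_t$, $s$ and $\lambda s^2$ converge, and $\lambda$ converges in $[0,\infty]$. Put $Y_n=(Z,K)$ if $\lambda$ is bounded, and $Y_n=(Z,(K-\lambda)/\sqrt\lambda)$ otherwise.

By Lemma C.1, $Y_n$ converges in law both under $P_\infty$ and under the truncated model. Let $Y$ have the first limit law, and let $\mathcal L$ be the density of the second limit with respect to the first. It is the likelihood ratio of a Gaussian shift times that of a Poisson or Gaussian shift. Thus $\mathcal L$ is positive and continuous, and
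$$\mathbb E\mathcal L(Y)^2=\lim\exp(m_t^2+\lambda s^2).$$
Let $F=\min(\mathcal L,j)$. Then $\mathbb E_{P_\infty}[\tilde LF(Y_n)]\to\mathbb E[\mathcal L(Y)F(Y)]$. Expanding the square and using (D.3),
$$\limsup_n\mathbb E_{P_\infty}\big(\tilde L-F(Y_n)\big)^2\le\mathbb E\big(\mathcal L(Y)-F(Y)\big)^2 .$$
Letting $j\to\infty$ shows that $\tilde L-\mathcal L(Y_n)\to0$ in probability. Also $dP_t/dP_\infty-\tilde L\to0$ in $L^1(P_\infty)$.

The limit $\mathcal L(Y)$ is positive with mean one, so Le Cam's first lemma gives mutual contiguity. The explicit expression in (5.1) equals $\log\mathcal L(Y_n)+o_P(1)$. When $\lambda\to\infty$, this follows by expanding $\log(1+s)$ to second order. This proves (5.1).

**Total variation.** Along a further subsequence, the likelihood ratios for $t$ and $t'$ converge jointly in law. They are uniformly integrable because their limits have mean one. The ratios $d\Gamma_t/d\Gamma_\infty$ and $d\Gamma_{t'}/d\Gamma_\infty$ have the same joint limit. Total variation is half the mean absolute difference of the ratios, so the two distances have the same limit. ∎

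### D.4 Proof of Theorem 4.3(b)

The error tolerances around $T/2$ and $T$ are disjoint. It therefore suffices to show that no test distinguishes these temperatures with vanishing errors along a subsequence. We may assume that $d\to\infty$ or that $d$ is bounded.

If $d\to\infty$, Theorem 5.1 makes $P_{T/2}$ and $P_T$ mutually contiguous, which rules out such a test.

If $d$ is bounded, then $N=O(T^2)$. Fix $\theta$. At either temperature, on $\mathcal G$,
$$-\operatorname{av}\log x\le\langle\xi,\log x\rangle=\langle\xi,My\rangle/t\le C/T^2 .$$
By Jensen's inequality, the two row strategies have Hellinger affinity $\operatorname{av}\sqrt{x_{T/2}\,x_T}\ge e^{-C/T^2}$. The same holds for the column strategies. The affinity of the full samples is thus at least $(1-o(1))e^{-2CN/T^2}$. This is bounded away from zero, which again rules out such a test. ∎
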